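\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{itheorem}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\peak}{peak}

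\title{Clustering Almost Stable Instances of Euclidean $k$-means:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of Euclidean $k$-means is additive perturbation stable if its optimal clustering survives moving every point by an $\eps$ fraction of the largest distance between the means. Dutta, Vijayaraghavan and Wang proposed this property as a reason why clustering is easy in practice. Real data have points near the cluster boundaries, so we ask: \emph{how many points may change clusters before stability stops helping?}

Suppose that the $k$ clusters are balanced and that every perturbation changes the optimal clustering on at most an $\eta$ fraction of the points. We show that for every fixed $k\ge2$ there is a sharp computational threshold at
\[
\eta=\exp\Big(-\frac{k}{16\eps^2}\pm O_k(1/\eps)\Big).
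\]
Below it, a deterministic algorithm recovers all but a $3\eta$ fraction of the optimal clustering, in time polynomial in the number of points and the dimension. It assumes no bound on the radius or spectral norm of the clusters. Above it, no polynomial time algorithm does noticeably better than random guessing, unless 3SAT has randomized algorithms running in time $2^{O(N^{1/2+\zeta})}$ for every $\zeta>0$. The lower bound is a worst-case reduction that hides $k$ tight clusters in a data set whose other projections all look Gaussian.
\end{abstract}

\section{Introduction}

The $k$-means objective is NP-hard to optimize, yet clustering is done successfully every day. A popular explanation is that an instance is worth clustering only if its answer is insensitive to errors in the data, and that such instances are easy \cite{BiluLinial,BenDavid}.

For Euclidean data, Dutta, Vijayaraghavan and Wang \cite{DVW} made this precise. Let $D$ be the largest distance between two means of the optimal clustering. The instance is \emph{$\eps$-additive perturbation stable} ($\eps$-APS) if that clustering stays optimal whenever each point is moved by at most $\eps D$. They proved that the clusters of such an instance lie in cones, and used this to solve $2$-means in time $dn^{\poly(1/\eps)}$.

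The definition does not allow a single point to change its cluster. This limits its reach in three ways.
\begin{itemize}
\item The measured stability of real data is tiny. For each of the eight data sets in \cite[Table 2]{DVW}, the largest $\eps$ for which all the cone conditions hold is below $2.5/n$. This is what one expects when the data have positive density at a boundary.
\item The cones force half of each cluster to lie within $O(D/\eps)$ of its mean. This excludes well separated mixtures of spherical Gaussians once the dimension is large.
\item The extension to outliers in \cite[Section 6]{DVW} sets aside a fixed set of points, but requires the rest to lie in cones that are far apart.
\end{itemize}

The usual remedy is to let each perturbation change the optimal solution a little \cite{BiluLinial,BalcanLiang,MMV}. This leads to our question: \emph{do instances that are stable up to a small fraction of the points remain easy, and how small must the fraction be?}

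\subsection{Robust additive perturbation stability and our contributions}

Call an instance \emph{$(\eps,\eta)$-APS} if moving each point by at most $\eps D$ changes the optimal clustering on at most an $\eta$ fraction of the points. Which points change may depend on the perturbation. So it can happen that no point at all lies in the cones, and that the radius of every cluster is arbitrarily large compared to $D$. Call the instance \emph{balanced} if each optimal cluster has at least $(1-\eps)n/k$ points.

Our lower bound uses the following worst-case assumption.

\begin{hypothesis}\label{hyp}
For some $\zeta>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{O(N^{1/2+\zeta})}$.
\end{hypothesis}

This is much weaker than the randomized form of the Almost Exponential Time Hypothesis used in \cite{KM}. It is not affected by the recently announced subexponential algorithm for satisfiability, whose exponent is $N^{1-o(1)}$ (see the discussion in \cite{BFX}).

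\begin{theorem}[Sharp threshold]\label{thm:main}
For every $k\ge2$ there are constants $A_k,\eps_k>0$ such that the following hold for balanced $(\eps,\eta)$-APS instances, for every fixed $\eps\in(0,\eps_k)$.
\begin{enumerate}
\item If $\ln\frac1\eta\ge \frac{k}{16\eps^2}+\frac{A_k}{\eps}$, a deterministic $\poly(n,d)$ time algorithm finds a clustering that differs from the optimal one on at most a $3\eta$ fraction of the points.
\item If $\ln\frac1\eta\le \frac{k}{16\eps^2}-\frac{A_k}{\eps}$, then under Hypothesis~\ref{hyp} no randomized $\poly(n,d)$ time algorithm finds a clustering that agrees with the optimal one on a $\frac1k+\eps$ fraction of the points.
\end{enumerate}
\end{theorem}

So stability does help beyond the cones, and it tolerates a constant fraction of exceptions. But that fraction is exponentially small in $1/\eps^2$. For example, for small $\eps$, $2$-means stays hard when no perturbation affects more than an $\eps^{100}$ fraction of the points.

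\paragraph{Where the constant comes from.}
Put $k$ equal point masses at the vertices of a regular simplex of side $D$. They have variance $D^2/2k$ in each direction of their span. Now add Gaussian noise of the same variance in many new directions, so that the covariance matrix does not reveal the simplex. Moving two means by $\eps D$ in opposite ways along a noise direction reassigns the points whose noise exceeds $t=\sqrt{k/8}/\eps$ standard deviations. These form about an $e^{-t^2/2}=e^{-k/16\eps^2}$ fraction. Theorem~\ref{thm:main} says that instances like this one can encode satisfiability, and that no more stable instance can hide its clusters.

\paragraph{Geometric properties of $(\eps,\eta)$-APS instances.}
The cone condition says that the margin of a point is large compared to its norm. We prove a substitute (Lemma~\ref{lem:noise}). Take any positive semidefinite matrix $W$ of trace at most one with no large eigenvalue. Then almost every point $x$ has a margin that is large compared to $\sqrt{x^\top Wx}$. The proof perturbs the means along a random direction with covariance $W$.

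\paragraph{An algorithm below the threshold.}
Since the bound holds for every such $W$, the algorithm may choose the best one. The resulting weights make a softened form of Lloyd's iteration a contraction outside a subspace of bounded dimension, and that subspace can be searched exhaustively. This works for every $\eps$ and for unequal clusters.

\begin{itheorem}
Suppose every optimal cluster has at least $wn$ points and $\ln\frac1\eta\ge\frac{1.01}{16\eps^2w}+O(\log\frac1{\eps w})$. Then an $(\eps,\eta)$-APS instance can be clustered with error at most $3\eta$ in time $2^{\poly(1/\eps w)}\poly(n,d)$.
\end{itheorem}

The formal statement is Theorem~\ref{thm:alg}. The exponent of the polynomial is an absolute constant. The leading factor is large, and the algorithm is not meant to be practical.

\paragraph{Hardness above the threshold.}
A hard instance must have Gaussian tails, with the right variance, in \emph{every} direction. Reductions built from local gadgets do not give this, because a direction supported on a few gadgets has heavy tails. Our main technical result is a reduction that does.

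\begin{itheorem}
A circuit of size $N$ can be converted into a data set of size $2^{O(N^{1/2+\zeta})}$ with covariance at most $I$, as follows. If the circuit is unsatisfiable, every one-dimensional projection is close to a mixture of centered Gaussians of variance at most one. If it has one satisfying assignment, the data consist of $k$ clusters around the vertices of an isotropic simplex, and every projection of each centered cluster is close to such a mixture.
\end{itheorem}

The formal statement is Proposition~\ref{prop:instance}. We write the circuit as a short system of matrix equations, and encode a solution by its inner products with all matrices of low rank. Each data point reads this table on a small random subspace. The dimension of that subspace is itself random, which is what removes the heavy tails.

\subsection{Comparisons to other related work}

Under multiplicative perturbations of the distances, $k$-means is polynomial on $2$-stable instances \cite{AMM}, following \cite{ABS,BalcanLiang}. Versions in which a few points may change were studied in \cite{BalcanLiang,MMV,BHW}, and an additive version for distances was defined in \cite{AckermanMoore}. For $k$-center, the factor $2$ is known to be the exact threshold \cite{BHW}. The known hardness results for stable or center-proximal $k$-means and $k$-median \cite{BR,FKS,DLS} use a growing number of clusters. Ours holds for $k=2$ and is matched by an algorithm.

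The algorithms of \cite{DVW,DLS} rely on clusters of bounded radius, while those of \cite{KK,AS} rely on a bound on the spectral norm. It is noted in \cite{DVW} that the two kinds of condition are incomparable. Theorem~\ref{thm:alg} assumes neither. It does not subsume the outlier theorem of \cite{DVW}, where the target need not be optimal for the corrupted data and the running time is polynomial in $k$. Our weights are a variant of the Grothendieck--Pietsch factorization (see \cite{Tropp}). We also use subspace enumeration as in \cite{AroraBS}, the sparsemax map of \cite{MA}, and the property called resilience in \cite{SCV}.

Clusters hidden among Gaussian directions are a standard source of \emph{average-case} hardness \cite{DKS,BRST,DDW}. In the worst case, Hopkins and Li \cite{HL} derived hardness for related robust estimation problems from the Small Set Expansion Hypothesis. From \cite{GRSW,BRS} we take the idea of turning constraints into a subspace of Fourier coefficients and testing it with sums of independent variables. Low-rank matrices were used for testing and expansion in \cite{BKS,Golowich}. Our inverse lemma follows the outline of Samorodnitsky \cite{Sam}, together with an invariance argument in the spirit of Bergman and Lenstra \cite{BergmanLenstra}.

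\section{Preliminaries}

An instance is a list $X=(x_1,\dots,x_n)$ of points in $\R^d$; repetitions are allowed. Unless stated otherwise, $\E$ and $\Pr$ refer to a uniformly random point $x$ of $X$. For centers $c=(c_1,\dots,c_k)$ let
\[
F(c)=\E\min_j\norm{x-c_j}^2 .
\]
The cost of a clustering is the average squared distance from a point to the mean of its cluster. The means $\mu$ of an optimal clustering minimize $F$, and every point is at least as close to its own mean as to any other. We write $\dist(C,C')$ for the fraction of points on which two clusterings differ, under the best matching of their labels.

If $\E x=0$, the cost of $C$ equals $\E\norm{x}^2-B(C)$, where
\begin{equation}\label{eq:B}
B(C)=\sum_j \norm{\E\,\one_{C_j}x}^2/\Pr(C_j)
\end{equation}
and empty clusters contribute zero. For any $X$, define $B(C)$ by centering first. Then $\sqrt{B(C)}$ is the $L^2$ norm of the projection of $x$ onto the mean-zero functions that are constant on clusters. So moving every point by at most $\delta$ changes $\sqrt{B(C)}$ by at most $\delta$.

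We write $\tail(t)$ for the upper tail of a standard Gaussian. For $t\ge0$ it satisfies $e^{-t^2/2}/(3t+3)\le\tail(t)\le e^{-t^2/2}$.

\section{Stability definitions and geometric properties}\label{sec:geometry}

\subsection{Robust additive perturbation stability}

\begin{definition}[$(\eps,\eta)$-APS]
Let $C$ be an optimal clustering of $X$ with means $\mu_1,\dots,\mu_k$, and let $D=\max_{i,j}\norm{\mu_i-\mu_j}>0$. We say that $X$ is $(\eps,\eta)$-APS if, for every $X'$ with $\norm{x_i'-x_i}\le\eps D$ for all $i$, every optimal clustering $C'$ of $X'$ has $\dist(C,C')\le\eta$.
\end{definition}

Up to the treatment of ties, the case $\eta=0$ is the definition of \cite{DVW}.

\begin{definition}[Balance]
The instance has \emph{weights at least $w$} if $\Pr(C_j)\ge w$ for all $j$. It is \emph{balanced} if this holds with $w=(1-\eps)/k$.
\end{definition}

\subsection{Geometric implications of $(\eps,\eta)$-APS}

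Let $k\ge2$ and $\eps,\gamma\in(0,1)$, and let $X$ be $(\eps,\eta)$-APS with weights at least $w$. The following conventions hold in this section and the next.
\begin{itemize}
\item Let $\Lambda=1000/(\eps w\gamma)$, $\kappa=\gamma/100$, $\delta=\eps/(1+\kappa)$ and $\beta=\Lambda^{-3}$. Note that $\Lambda\ge1000k$ and $\beta\le\kappa\delta^2/100$.
\item Let $t^2=(1+\gamma)/(8\eps^2w)$. We assume $\eta\le\Lambda^{-100}e^{-t^2/2}$ and $n\ge\Lambda^{100}$.
\item We translate and scale so that $\E x=0$ and $1/(1+\kappa)\le D\le1$. Then $\norm{\mu_j}\le1$, and every point may be moved by $\delta$.
\item For centers $c$, let $M^c_{ij}(x)=\frac12(\norm{x-c_j}^2-\norm{x-c_i}^2)$. The \emph{margin} of $x\in C_i$ is $M^c(x)=\min_{j\ne i}M^c_{ij}(x)$.
\end{itemize}
If all $\norm{c_l}\le2$ and all $\norm{a_l}\le\xi\le1$, then expanding the squares gives
\begin{equation}\label{eq:shift}
M^{c+a}_{ij}(x)\le M^c_{ij}(x)+\ip{x,a_i-a_j}+5\xi .
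\end{equation}

The points may be very far from their means. However, optimality alone limits what a small set of them can contribute.

\begin{lemma}\label{lem:resilient}
For every $f:X\to[-1,1]$ we have $\norm{\E f(x)x}\le4\sqrt{\E|f|}$. In particular $\norm{x}\le4\sqrt n$ for every point, and $\Pr(|\ip{x,v}|\ge s)\le16\norm{v}^2/s^2$ for all $v$ and all $s>0$.
\end{lemma}
\begin{proof}
Let $S\subseteq C_j$ be nonempty, and choose $i\ne j$ with $\Pr(C_i)\le1/(k-1)$. Assign $C_i$ to the center $\mu_j$, and give $S$ its own mean as a center. The cost changes by
\[
\Pr(C_i)\norm{\mu_i-\mu_j}^2-\norm{\E\one_S(x-\mu_j)}^2/\Pr(S),
\]
which must be nonnegative. So $\norm{\E\one_S(x-\mu_j)}^2\le\Pr(S)/(k-1)$. For an arbitrary $S$, summing over the clusters and using Cauchy--Schwarz gives $\norm{\E\one_Sx}\le(\sqrt2+1)\sqrt{\Pr(S)}$. The positive and negative parts of $f$ are averages of indicators, so the first claim follows by concavity of the square root. For the other two, take $f$ to be the indicator of a point, or the sign of $\ip{x,v}$ restricted to the event in question.
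\end{proof}

\begin{lemma}\label{lem:means}
Let $X'$ be obtained by moving each point by at most $\delta$, and let $C'$ be optimal for $X'$, with labels matched to $C$. In $X'$, the means of $C_j'$ and of $C_j$ are within $\Lambda\sqrt\eta$ of each other.
\end{lemma}
\begin{proof}
If $\tilde\mu_j$ is the mean of $C_j$ in $X'$, the difference is $\E[(\one_{C_j'}-\one_{C_j})(x'-\tilde\mu_j)]/\Pr(C_j')$. By Lemma~\ref{lem:resilient} its norm is at most $(4\sqrt\eta+3\eta)/(w/2)$.
\end{proof}

Next we convert stability under moving the points into stability under moving the centers.

\begin{lemma}\label{lem:tilt}
Suppose $\norm{c_j-\mu_j}\le\delta$ for all $j$. For every $b\ge\beta$,
\[
\Pr(M^c\le-b)\le\eta+2\Lambda^4\eta/b^2\le\Lambda^{11}\eta .
\]
\end{lemma}
\begin{proof}
Let $S\subseteq\{M^c\le-b\}$ have measure $\tau\le\Lambda^{-20}$. Leave $S$ in place and translate each $C_j\setminus S$ by $c_j-\mu_j$. By Lemma~\ref{lem:means}, an optimal clustering of the new instance has means $c_j+a_j$ with $\norm{a_j}\le\xi=\Lambda(\tau+\sqrt\eta)$.

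A point of $S\cap C_i$ that keeps its label has $M^{c+a}(x)\ge0$. Since $5\xi\le b/2$, inequality \eqref{eq:shift} gives $\ip{x,a_i-a_j}\ge b/2$ for some $j$. By stability and Lemma~\ref{lem:resilient},
\begin{equation}\label{eq:tau}
\tau\le\eta+256k^2\xi^2/b^2\le\eta+\Lambda^4(\tau^2+\eta)/b^2 .
\end{equation}
Here $\Lambda^4\tau^2/b^2\le\tau/2$, so $\tau\le\Lambda^{11}\eta$. Since $\Lambda^{11}\eta+1/n\le\Lambda^{-20}$, the whole set $\{M^c\le-b\}$ has measure at most $\Lambda^{11}\eta$; otherwise one of its subsets would violate this bound. Now take $S$ to be the whole set. Then $\tau^2\le\eta$, and \eqref{eq:tau} gives the claim.
\end{proof}

The following consequences are proved in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:near}
\leavevmode
\begin{enumerate}
\item For all $i\ne j$ we have $\norm{\mu_i-\mu_j}>\delta$.
\item If $\norm{c_j-\mu_j}\le\delta/4$ for all $j$, then $\Pr(M^c\le\delta^2/8)\le\Lambda^{13}\eta$ and $\Pr(M^c\le0)\le3\eta$.
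\item If $F(c)\le F(\mu)+w\delta^2/100$, then after relabeling $\norm{c_j-\mu_j}\le\delta/4$ for all $j$.
\end{enumerate}
\end{lemma}

We come to the substitute for the cone condition. Let $r=\lceil\Lambda^{10}\rceil$ and define
\[
\mathcal W=\{W:0\preceq W\preceq I/r,\ \tr W\le1\},\qquad
\sigma_W(x)=\sqrt{x^\top Wx+\Lambda^{-8}},\qquad
\lambda=\frac{2\delta t}{(1+\kappa)^2}.
\]

\begin{lemma}\label{lem:noise}
For every $W\in\mathcal W$, all but a $\Lambda^{-80}$ fraction of the points satisfy
\[
M^\mu(x)\ge\lambda\sigma_W(x)+\beta .
\]
Moreover $\lambda\,\E\sigma_W\le(1+\kappa)/2$.
\end{lemma}
\begin{proof}
Let $g\sim N(0,W)$. Call $g$ \emph{typical} if $\norm{g}\le1+\kappa$ and $|\ip{\mu_j,g}|\le\beta$ for all $j$. By Gaussian concentration, $g$ is atypical with probability at most $e^{-\kappa^2r/2}+2ke^{-\beta^2r/2}\le\tail(t)/2$.

For typical $g$ and a label $i$, put $v=g/(1+\kappa)$, $c_i=\mu_i-\delta v$, and $c_j=\mu_j+\delta v$ for $j\ne i$. Then $M_{ij}^c(x)=M_{ij}^\mu(x)-\delta\ip{2x-\mu_i-\mu_j,v}$. So every $x\in C_i$ has
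\[
M^c(x)\le M^\mu(x)-\tfrac{2\delta}{1+\kappa}\ip{x,g}+2\beta .
\]
Let $S$ be the set of points with $M^\mu(x)+3\beta<\frac{2\delta t}{1+\kappa}\sqrt{x^\top Wx}$. Fix $x\in S\cap C_i$. With probability at least $\tail(t)/2$, the vector $g$ is typical and $\ip{x,g}\ge t\sqrt{x^\top Wx}$, and then $M^c(x)\le-\beta$. On the other hand, for each typical $g$ and each $i$, Lemma~\ref{lem:tilt} bounds the measure of such points by $\Lambda^{11}\eta$. Hence
\[
\Pr(S)\le2k\Lambda^{11}\eta/\tail(t)\le\Lambda^{-87}.
\]
Let $S'=S\cup\{M^\mu\le\delta^2/8\}$. By Lemma~\ref{lem:near}, $\Pr(S')\le\Lambda^{-80}$. Since $\lambda\le\Lambda$, every $x\notin S'$ has
\[
\lambda\sigma_W(x)+\beta\le\frac{M^\mu(x)+3\beta}{1+\kappa}+2\beta\le M^\mu(x).
\]

For the last claim, note that $M^\mu\ge0$ and that the average of $M_{ij}^\mu$ over $C_i$ is $\norm{\mu_i-\mu_j}^2/2$. So the points outside $S'$ contribute at most $\E M^\mu\le1/2$. For the points in $S'$, write $\sqrt{x^\top Wx}=\sqrt{\pi/2}\,\E_g|\ip{x,g}|$. Lemma~\ref{lem:resilient} bounds their contribution by $\lambda(6\sqrt{\Pr(S')}+\Lambda^{-4})\le\kappa/2$.
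\end{proof}

\section{$k$-means clustering below the threshold}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Let $k\ge2$, $\eps,w,\gamma\in(0,1)$ and $\Lambda=1000/(\eps w\gamma)$. Let $X$ be an $(\eps,\eta)$-APS instance with weights at least $w$, where $\eta=0$ or
\[
\ln\frac1\eta\ge\frac{1+\gamma}{16\eps^2w}+100\ln\Lambda .
\]
Then Algorithm~\ref{alg} returns a clustering within distance $3\eta$ of the optimal one, in time $\exp(\Lambda^{O(1)})\,\poly(n,d)$.
\end{theorem}

Taking $\gamma=\eps$ and $w=(1-\eps)/k$ gives part 1 of Theorem~\ref{thm:main}.

The algorithm uses a softened Lloyd step. Its parameters are a matrix $W\in\mathcal W$, a subspace $V$, and for each $j$ a triple $(\hat w_j,\hat b_j,\hat p_j)$. The triple is a guess for $\Pr(C_j)$, for $\norm{\mu_j}^2/2$, and for the projection $P_V\mu_j$. Given $z=(z_1,\dots,z_k)$ with $z_j\in V^\perp$, let $\pi_z(x)$ be the point of the probability simplex in $\R^k$ that is closest to
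\[
\Big(\frac{\ip{x,\hat p_j+z_j}-\hat b_j}{\lambda\sigma_W(x)}\Big)_{j\in[k]},
\qquad\text{and let}\qquad
T(z)_j=\frac{1}{\hat w_j}P_{V^\perp}\E[\pi_z(x)_j\,x].
\]
Finally let $A_W=\E[xx^\top/\sigma_W(x)]$. We write $\lambda_r(A_W)$ for its $r$th largest eigenvalue, taken to be zero if $d<r$.

\begin{algorithm}\label{alg}
\hrulefill
\begin{algorithmic}[1]
\Require $X$, $k$, $\eps$, $w$, $\gamma$
\State If $n<\Lambda^{100}$, return an optimal clustering found by exhaustive search
\State Translate $X$ so that $\E x=0$
\ForAll{rescalings of $X$ by a power of $1+\kappa$ with $\frac14\le\max\norm{x}\le4\sqrt n$}
  \State Find $W\in\mathcal W$ with $\lambda_r(A_W)\le(1+\kappa)\E\sigma_W$
  \State Let $V$ be the span of the top $\min(r,d)$ eigenvectors of $A_W$
  \ForAll{choices of $k$ triples from a $\Lambda^{-20}$-net of $[w,1]\times[0,1]\times\{p\in V:\norm{p}\le1\}$}
    \State Starting from $z=0$, apply $T$ for $\lceil\Lambda^2\rceil$ steps
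    \State Record the centers $\hat p_j+z_j$, scaled back to the original instance
  \EndFor
\EndFor
\State Choose the recorded centers that minimize $F$, and assign each point to the nearest one
\end{algorithmic}
\hrulefill
\end{algorithm}

There are $O(\kappa^{-1}\log n)$ rescalings and $\Lambda^{O(kr)}$ guesses for each. Eigenvectors and square roots are needed only to inverse polynomial accuracy, because the inequalities below have that much slack. By Lemma~\ref{lem:resilient}, one of the rescalings has $1/(1+\kappa)\le D\le1$. We analyze that one through two lemmas.

\begin{lemma}\label{lem:weights}
For every rescaling, the matrix $W$ can be found in time $\poly(n,d,\Lambda)$. For the correct rescaling, every $v\in V^\perp$ satisfies
\[
\E\frac{\ip{x,v}^2}{\lambda\sigma_W(x)}\le(1-\gamma/4)\,w\norm{v}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:contract}
Some recorded centers $c$ satisfy $\norm{c_j-\mu_j}\le\Lambda^{-11}$ for all $j$.
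\end{lemma}

These centers have $F(c)\le F(\mu)+\Lambda^{-22}$, and so do the centers that the algorithm chooses. Parts 3 and 2 of Lemma~\ref{lem:near} then prove Theorem~\ref{thm:alg}.

\subsection{Proof of Lemma~\ref{lem:weights}}

We increase $\Psi(W)=\E\sigma_W$ over the convex set $\mathcal W$, starting from $W=0$. Suppose that $\lambda_r(A_W)>(1+\kappa)\Psi(W)$. Let $\Pi$ be the projection onto the top $r$ eigenvectors, so that $\Pi/r\in\mathcal W$. Along the segment from $W$ to $\Pi/r$, the initial derivative of $\Psi$ is
\[
\tfrac12\tr\big(A_W(\Pi/r-W)\big)\ge\tfrac12\big(\lambda_r(A_W)-\Psi(W)\big)\ge\tfrac12\kappa\Lambda^{-4}.
\]
The second derivative has absolute value at most $64n^2\Lambda^{12}$, since $\norm{x}^2\le16n$. So a step of length $1/\poly(n,\Lambda)$ gains $1/\poly(n,\Lambda)$. As $\Psi\le4\sqrt n+1$, the process ends after polynomially many steps.

Now let $v\in V^\perp$ be a unit vector. Using the last claim of Lemma~\ref{lem:noise},
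\[
\frac{v^\top A_Wv}{\lambda}\le\frac{(1+\kappa)\E\sigma_W}{\lambda}\le\frac{(1+\kappa)^2}{2\lambda^2}
=\frac{(1+\kappa)^8}{8\eps^2t^2}=\frac{(1+\kappa)^8}{1+\gamma}\,w\le(1-\gamma/4)w .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}

Regard $z$ as a $d\times k$ matrix with the Frobenius norm. Projection onto the simplex is $1$-Lipschitz, and $\hat w_j\ge w$. So for any $u,z,z'$ with columns in $V^\perp$,
\[
\ip{u,T(z)-T(z')}\le\frac1w\,\E\frac{\norm{u^\top x}\,\norm{(z-z')^\top x}}{\lambda\sigma_W(x)}\le(1-\gamma/4)\norm{u}\,\norm{z-z'},
\]
by Cauchy--Schwarz and Lemma~\ref{lem:weights}. Thus $T$ is a contraction.

Take the guess that is within $\Lambda^{-20}$ of the truth, and let $z_j^*=P_{V^\perp}\mu_j$. We show that $T$ nearly fixes $z^*$. The closest point of the simplex to a vector $y$ is the $i$th vertex exactly when $y_i-y_j\ge1$ for all $j\ne i$. So for $x\in C_i$, the vector $\pi_{z^*}(x)$ is the $i$th vertex provided that
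\[
M^\mu(x)\ge\lambda\sigma_W(x)+\beta\qquad\text{and}\qquad|\ip{x,\hat p_j-P_V\mu_j}|\le\beta/4\ \text{ for all }j .
\]
By Lemmas~\ref{lem:noise} and~\ref{lem:resilient}, this fails for at most a $\Lambda^{-32}$ fraction of the points. Applying Lemma~\ref{lem:resilient} once more,
\[
\norm{T(z^*)_j-z_j^*}\le(4\Lambda^{-16}+\Lambda^{-20})/w\le\Lambda^{-15}.
\]
Hence after $s$ steps we have $\norm{z-z^*}\le(1-\gamma/4)^s\sqrt k+4\sqrt k\,\Lambda^{-15}/\gamma$. For $s\ge\Lambda^2$ this is at most $\Lambda^{-12}$. \qed

\section{$k$-means clustering above the threshold}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every $k\ge2$ there are $A_k,\eps_k>0$ with the following property. Let $\eps\in(0,\eps_k)$ and $\eta=\exp(-k/(16\eps^2)+A_k/\eps)$. Suppose that a randomized polynomial time algorithm, given any balanced $(\eps,\eta)$-APS instance, returns with probability at least $2/3$ a clustering that agrees with the optimal one on a $1/k+\eps$ fraction of the points. Then Hypothesis~\ref{hyp} is false.
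\end{theorem}

Increasing $\eta$ only enlarges the class of instances, so this gives part 2 of Theorem~\ref{thm:main}. In this section $\F=\F_2$, and the notation of Section~\ref{sec:geometry} is no longer in force.

\subsection{From circuits to matrices}

We first need a witness that can be checked from its action on two \emph{uniformly random} vectors. The next lemma is proved in Appendix~\ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
Fix $\zeta>0$. A Boolean circuit with $N$ gates can be converted in polynomial time into integers $b\le m=O(N^{1/2+\zeta})$ and a polynomial time predicate $\Acc$, as follows. Call $Z\in\F^{m\times b}$ \emph{valid} if $\Acc(s,s',Zs,Zs')$ holds for all $s,s'\in\F^b$. The number of valid matrices equals the number of satisfying assignments. Every invalid matrix fails the predicate for at least a quarter of the pairs $(s,s')$.
\end{lemma}

\subsection{Tables on matrices of low rank}

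Let $\rho$ be a large even constant, and give $\Omega=\F^{m\times2\rho}\times\F^{b\times2\rho}$ the uniform measure. A pair $(R,S)\in\Omega$ stands for the low-rank matrix $RS^\top$. Each $A\in GL_{2\rho}(\F)$ acts by $(R,S)\mapsto(RA,SA^{-\top})$. A \emph{table} is a function $g:\Omega\to\R$ that is invariant under this action. Every matrix $Z$ has the table
\[
\chi_Z(R,S)=(-1)^{\tr(R^\top ZS)} .
\]
Split $R=(R_1,R_2)$ and $S=(S_1,S_2)$ into blocks of $\rho$ columns, and put $P=(R_1,S_2)$ and $Q=(R_2,S_1)$. For $\xi=(\xi_1,\xi_2)\in\F^{m\times\rho}\times\F^{b\times\rho}$, let
\[
\hat g_Q(\xi)=\E_P\,g(P,Q)(-1)^{\xi\cdot P},\qquad \peak(g)=\E_Q\max_\xi|\hat g_Q(\xi)| .
\]
For fixed $Q$, the table $\chi_Z$ is the character of $P$ with frequency $\xi_Z(Q)=(ZS_1,Z^\top R_2)$. Therefore
\begin{equation}\label{eq:corr}
\ip{g,\chi_Z}=\E_Q\,\hat g_Q(\xi_Z(Q)).
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:inverse}. The first says that $Q$ carries almost no information about $RS^\top$. The second says that large local Fourier coefficients can only come from a global matrix.

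\begin{lemma}\label{lem:mixing}
Every table $h$ satisfies $\E_Q(\E_Ph-\E h)^2\le2^{-\rho}\,\E h^2$.
\end{lemma}

\begin{lemma}\label{lem:inverse}
For every $\theta\in(0,1)$ there is $\rho_0$ such that the following holds for all $\rho\ge\rho_0$ and all $m,b$. If $g$ is a table with $\norm{g}\le1$ and $\Pr_Q(\max_\xi|\hat g_Q(\xi)|\ge\theta)\ge\theta$, then $|\ip{g,\chi_Z}|\ge\theta/2$ for some $Z$.
\end{lemma}

Group the $\rho$ columns into $\rho/2$ disjoint pairs. Say that $\xi$ is \emph{accepted at $Q$} if $\Acc$ holds for each pair of columns of $S_1$ together with the same pair of columns of $\xi_1$. Define the linear space
\[
H=\{\text{tables }g:\ \hat g_Q(\xi)=0\text{ whenever $\xi$ is not accepted at }Q\}.
\]
If $Z$ is valid, then $\chi_Z\in H$. If $Z$ is invalid, then $\xi_Z(Q)$ is accepted with probability at most $(3/4)^{\rho/2}$. By \eqref{eq:corr} and Cauchy--Schwarz,
\begin{equation}\label{eq:invalid}
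|\ip{g,\chi_Z}|\le(3/4)^{\rho/4}\norm{g}\qquad\text{for all $g\in H$ and all invalid }Z .
\end{equation}

\subsection{The instance}

Let $J$ be a large constant. A \emph{probe} consists of a uniform $Q$, a uniform scale $\ell\in\{J,8J,\dots,8^{J-1}J\}$, and a uniform linear map $T$ from $\F^\ell$ to the space of all $P$. It reads from a table $g$ the coefficients
\[
v_g(\alpha)=2^{-\ell}\sum_{z\in\F^\ell\setminus\{0\}}g(Tz,Q)(-1)^{\alpha\cdot z},\qquad\alpha\in\F^\ell .
\]
By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_\alpha v_g(\alpha)^2=2^{-\ell}\sum_{z\ne0}g(Tz,Q)^2,
\end{equation}
which has expectation at most $\norm{g}^2$. From $\chi_Z$ the probe reads $\one[\alpha=\alpha_Z]-2^{-\ell}$, where $\alpha_Z=T^\top\xi_Z(Q)$. This is essentially a single spike. In the remaining directions of $H$ it reads a flat vector.

\begin{lemma}\label{lem:flat}
Let $\theta>0$. If $J$ is large enough in terms of $\theta$, and $\rho$ is large enough in terms of $J$, the following holds. Let $g\in H$ have $\norm{g}\le1$ and be orthogonal to $\chi_Z$ for every valid $Z$. Then $\peak(g)\le\theta$, and with probability at least $1-\theta$ over the probe,
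\[
\sum_\alpha v_g(\alpha)^2\le1+\theta\qquad\text{and}\qquad\max_\alpha|v_g(\alpha)|\le\theta .
\]
\end{lemma}
\begin{proof}
Below, $o(1)$ is as $J\to\infty$, uniformly in $g$ and in the circuit. Take $\rho\ge8^JJ$, and so large that \eqref{eq:invalid} and Lemma~\ref{lem:inverse} give $\Pr_Q(\max_\xi|\hat g_Q(\xi)|\ge1/J)<1/J$. By Cauchy--Schwarz, $\peak(g)\le J^{-1}+J^{-1/2}=o(1)$.

Given $\ell$, split $g=g_0+g_1+g_2$ according to whether $g^2$ is at most $2^{\ell/4}$, lies in $(2^{\ell/4},2^{2\ell}]$, or exceeds $2^{2\ell}$. The support of $g_2$ has measure at most $2^{-2\ell}$, so the probe meets it with probability at most $2^{-\ell}$. The middle intervals are disjoint for different scales, so $\E\sum_\alpha v_{g_1}(\alpha)^2\le1/J$. It remains to treat $g_0$.

The function $h=g_0^2$ is a table with $\E h\le1$ and $\E h^2\le2^{\ell/4}$. Given $Q$, the points $Tz$ with $z\ne0$ are uniform and pairwise independent. With Lemma~\ref{lem:mixing}, this shows that \eqref{eq:parseval} for $g_0$ has variance at most $(2^{-\ell}+2^{-\rho})2^{\ell/4}=o(1)$. So it is at most $1+o(1)$ with probability $1-o(1)$.

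Three random elements of $\F^\ell$ are linearly dependent with probability at most $7\cdot2^{-\ell}$, and otherwise their images under $T$ are independent. Expanding the fourth powers, for each $Q$ we get
\[
\E_T\sum_\alpha v_{g_0}(\alpha)^4\le\sum_\xi(\widehat{g_0})_Q(\xi)^4+7\cdot2^{-\ell/2}
\le\max_\xi(\widehat{g_0})_Q(\xi)^2\cdot\E_Pg_0^2+7\cdot2^{-\ell/2}.
\]
Now $\peak(g_0)\le\peak(g)+\E|g-g_0|\le\peak(g)+2^{-\ell/8}=o(1)$, and $\E_Pg_0^2$ has mean at most one. So the right side is $o(1)$ with probability $1-o(1)$ over $Q$. Markov's inequality finishes the proof.
\end{proof}

Let $\omega_j=\sqrt k\,(e_j-\frac1k\one)\in\R^k$, so that $\ip{\omega_i,\omega_j}=k\one[i=j]-1$. A uniformly random $\omega_j$ has mean zero, and its covariance is a projection. The instance lies in the Euclidean space $H^k$. For $g\in H^k$, define $v_g(\alpha)\in\R^k$ coordinate by coordinate.

To draw a data point, draw a probe and a uniform map $y:\F^\ell\to\{\omega_1,\dots,\omega_k\}$. Let $x\in H^k$ be the unique vector such that
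\begin{equation}\label{eq:point}
\ip{x,g}=\sum_\alpha\ip{v_g(\alpha),y(\alpha)}\qquad\text{for all }g\in H^k .
\end{equation}
The instance $X$ lists all outcomes, with multiplicities proportional to their probabilities. For constant $k,J,\rho$ it has $n,d\le2^{O(m)}$. It can be computed in time $2^{O(m)}$ by linear algebra, and up to a common factor its coordinates in $(\R^\Omega)^k$ are rational.

Call a real random variable $Y$ \emph{$\theta$-Gaussian} if it can be coupled with $sG$ so that $\E|Y-sG|\le\theta$, where $G$ is a standard Gaussian and $s\in[0,1]$ is random and independent of $G$.

\begin{proposition}\label{prop:instance}
For all $k\ge2$ and $\theta>0$ there are constants $J,\rho$ for which the following hold.
\begin{enumerate}
\item We have $\E x=0$. Every unit $g$ has $\E\ip{x,g}^2\le1$ and $\E\max(\ip{x,g},0)^2\le1-\frac1{10k}$.
\item Suppose no matrix is valid. Then $\peak(g)\le\theta$ for all $g\in H$ with $\norm{g}\le1$, and $\ip{x,g}$ is $\theta$-Gaussian for every unit $g\in H^k$.
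\item Suppose $Z$ is the only valid matrix. Let $\nu_j=\chi_Z\,\omega_j\in H^k$. There is a partition $C^0$ of $X$ into $k$ equal parts such that, writing $x=\nu_i+e$ for $x\in C_i^0$, we have $\E|\ip{e,\nu_j}|\le\theta$ for all $j$, and $\ip{e,g}$ is $\theta$-Gaussian on each part for every unit $g$.
\end{enumerate}
\end{proposition}
\begin{proof}
Given the probe, $Y=\ip{x,g}$ is a sum of independent mean-zero terms. Its variance $\sigma^2$ is at most $\sum_\alpha\norm{v_g(\alpha)}^2$, which averages to at most one. Each term is bounded by $\sqrt k$ times its standard deviation, so $\E Y^4\le(k+3)\sigma^4$. H\"older's inequality gives $\E|Y|\ge\sigma/\sqrt{k+3}$. The negative part of $Y$ has mean $\E|Y|/2$, so its second moment is at least $\sigma^2/(4k+12)\ge\sigma^2/(10k)$. This proves part 1.

For part 3, put $x$ in $C_i^0$ if $y(\alpha_Z)=\omega_i$. This label is uniform and independent of the probe. Write a unit vector as $g=\chi_Zu+g'$, where $u\in\R^k$ and each coordinate of $g'$ is orthogonal to $\chi_Z$. With $\bar y=2^{-\ell}\sum_\alpha y(\alpha)$, equation \eqref{eq:point} becomes
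\[
\ip{e,g}=-\ip{u,\bar y}+\sum_\alpha\ip{v_{g'}(\alpha),y(\alpha)} .
\]
Since $\E\norm{\bar y}^2\le k2^{-J}$, the first term is negligible. In particular $\E|\ip{e,\nu_j}|\le\theta$ for large $J$.

Apply Lemma~\ref{lem:flat} with a small parameter $\theta'$ to each nonzero coordinate of $g'$, after normalizing it. For all but a $k\theta'$ fraction of the probes, every term of the sum is at most $\sqrt k\,\theta'$ in absolute value, and the total variance is at most $1+\theta'$. Conditioning on the label fixes only one term. The $L^1$ central limit theorem \cite{Esseen} says that a sum of independent mean-zero variables bounded by $a$ can be coupled with a Gaussian of the same variance with expected error $O(a)$. So these probes contribute an error of $O_k(\theta')$. The other probes contribute $O_k(\sqrt{\theta'})$, by part 1 and Cauchy--Schwarz. Taking $\theta'$ small proves part 3. Part 2 follows from Lemma~\ref{lem:flat} and the same argument with $g'=g$.
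\end{proof}

\subsection{Stability of the instance}

If $Y$ is $\theta$-Gaussian, $t>0$, and $A$ is an event of probability $p$, then
\begin{equation}\label{eq:gauss}
\Pr(Y\ge t+1)\le\tail(t)+\theta\qquad\text{and}\qquad\E\one_AY\le\sqrt{2p(1-p)/\pi}+\theta .
\end{equation}
The first bound is Markov's inequality. For the second, $\E\one_AG$ is largest when $A=\{G\ge a\}$, where it equals $e^{-a^2/2}/\sqrt{2\pi}$. Comparing a square with its circumscribed disc gives $(1-2p)^2\le1-e^{-a^2}$, which is the claim for $G$. The claim for $sG$ follows by conditioning on $s$ and using concavity.

\begin{lemma}\label{lem:stable}
Let $\eps$ be small enough in terms of $k$, and let $\theta=e^{-k/\eps^2}$. If exactly one matrix is valid, then $X$ is balanced and $(\eps,\eta)$-APS with $\eta=\exp(-k/(16\eps^2)+O_k(1/\eps))$. Every optimal clustering of $X$ is within distance $\eta$ of $C^0$.
\end{lemma}
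\begin{proof}
Constants in $O(\cdot)$ depend only on $k$. Let $\delta=\eps(1+\eps)\sqrt{2k}$. Move each point by at most $\delta$, and let $C'$ be any optimal clustering of the result. We bound $\tau=\dist(C',C^0)$, first crudely and then sharply.

\emph{A crude bound.} The mean of $e$ on each part has norm at most $\theta$, so $\sqrt{B(C^0)}\ge\sqrt{k-1}-\theta$. Since $C'$ maximizes $B$ after the perturbation, on the original instance it has $B(C')\ge k-1-O(\delta)$. For a cluster $A$ of $C'$ let
\[
\mathrm{def}(A)=1-\Pr(A)-\norm{\E\one_Ax}^2/\Pr(A),
\]
with $\mathrm{def}(\emptyset)=1$. These numbers are nonnegative because the covariance is at most $I$. By \eqref{eq:B} they sum to $O(\delta)$. Part 1 of Proposition~\ref{prop:instance} also gives $\norm{\E\one_Ax}^2\le(1-\frac1{10k})\Pr(A)$. So every cluster has $\Pr(A)\ge\frac1{20k}$.

Let $p_j=\Pr(A\mid C_j^0)$ and $\Delta=\frac1k\sum_jp_j(1-p_j)$. Write $\E\one_Ax=\frac1k\sum_jp_j\nu_j+\E\one_Ae$. The first vector has squared norm $\Pr(A)(1-\Pr(A))-\Delta$. By \eqref{eq:gauss}, the second has norm at most $\sqrt{2\Delta/\pi}+\theta$. Their inner product is at most $\theta$. Hence
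\[
(1-2/\pi)\Delta\le\mathrm{def}(A)+O(\theta)=O(\delta).
\]
So each $C_j^0$ lies in a single cluster of $C'$, up to a set of measure $O(\delta)$. Since no cluster of $C'$ is small, this correspondence is a bijection. Thus $\tau=O(\delta)$.

\emph{From the clusters to the means.} With matched labels, write the means of $C'$ in the perturbed instance as $\nu_j+a_j$. Since the covariance is at most $I$, Cauchy--Schwarz gives
\begin{equation}\label{eq:step1}
\norm{a_j}\le\delta+O(\sqrt\tau+\theta).
\end{equation}

\emph{From the means to the clusters.} Suppose that all $\norm{a_j}\le s$, where $s\ge\delta$ is small. A point of $C_i^0\cap C_j'$ with $j\ne i$ is, after its move, at least as close to $\nu_j+a_j$ as to $\nu_i+a_i$. Since $\ip{\nu_i,\nu_i-\nu_j}=k$, this means
\[
\ip{e,a_j-a_i}\ge k-O(s)-|\ip{e,\nu_i-\nu_j}| .
\]
The last term exceeds $s$ with probability at most $2\theta/s$, and $\norm{a_j-a_i}\le2s$. By \eqref{eq:gauss},
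\begin{equation}\label{eq:step2}
\tau\le k^2\,\tail\Big(\frac{k}{2s}-O(1)\Big)+O(\theta/\delta).
\end{equation}

We now alternate these two bounds. From $\tau=O(\delta)$, inequality \eqref{eq:step1} allows $s=O(\sqrt\delta)$, and then \eqref{eq:step2} gives $\tau\le\delta^4$. This allows $s=\delta+O(\delta^2)$, for which $k/(2s)=\sqrt{k/8}/\eps-O(1)$. So
\[
\tau\le\tau_0:=\exp\Big(-\frac{k}{16\eps^2}+O(1/\eps)\Big).
\]

In particular, take the perturbation to be zero. Any optimal clustering $C$ of $X$ is within $\tau_0$ of $C^0$, so it is balanced. Its means are within $O(\sqrt{\tau_0}+\theta)$ of the $\nu_j$, whose pairwise distances are $\sqrt{2k}$. So $\eps D\le\delta$. By the triangle inequality, $X$ is $(\eps,2\tau_0)$-APS.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Fix $\zeta>0$, and let a 3-CNF formula with $N$ clauses be given. Apply the isolation procedure of Valiant and Vazirani \cite{VV} with an affine Toeplitz hash function, computed by fast polynomial multiplication \cite{Schoenhage}. This gives a circuit with $N\log^{O(1)}N$ gates. If the formula is unsatisfiable, so is the circuit. Otherwise, with probability $\Omega(1/N)$, the circuit has exactly one satisfying assignment.

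Build $X$ from this circuit with $\theta=e^{-k/\eps^2}$. Run the assumed algorithm for its polynomial time bound. If it returns clusters $A_1,\dots,A_k$, form the vectors $g_j=\E\one_{A_j}x\in H^k$, which have norm at most one. Accept if one of their $k^2$ coordinate tables has $\peak$ greater than $\theta$.

If the circuit is unsatisfiable, part 2 of Proposition~\ref{prop:instance} shows that we never accept. Suppose it has exactly one satisfying assignment. By Lemma~\ref{lem:stable}, with probability at least $2/3$ we can match the labels so that $\sum_j\Pr(A_j\cap C_j^0)\ge1/k+\eps/2$. Then
\[
\sum_j\ip{g_j,\nu_j}\ge k\sum_j\Pr(A_j\cap C_j^0)-1-k\theta\ge k\eps/4 .
\]
Since $\norm{\omega_j}_1\le2\sqrt k$, some coordinate table $g$ has $|\ip{g,\chi_Z}|\ge\eps/(8\sqrt k)>\theta$. By \eqref{eq:corr}, we accept.

Repeating this $O(N)$ times decides the formula in time $2^{O(N^{1/2+2\zeta})}$. Since $\zeta$ was arbitrary, Hypothesis~\ref{hyp} fails. \qed

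\appendix

\section{Geometric properties: proof of Lemma~\ref{lem:near}}\label{app:geometry}

\paragraph{Part 1.}
Suppose $\norm{\mu_i-\mu_j}\le\delta$. Choose a unit vector $v$ such that at least half of $C_i$ has $\ip{x-\mu_i,v}\le0$. Put $c_j=\mu_i$ and $c_i=\mu_i+\delta v$, and keep the other means. That half of $C_i$ has $M^c\le-\delta^2/2\le-\beta$. Lemma~\ref{lem:tilt} gives $w/2\le\Lambda^{11}\eta$, a contradiction.

\paragraph{Part 2.}
By part 1, $\norm{c_i-c_j}\ge\delta/2$ for $i\ne j$. Translate all the centers by $\delta/2$ in the direction $c_i-c_j$. This lowers $M_{ij}^c$ by at least $\delta^2/4$. So by Lemma~\ref{lem:tilt}, the points of $C_i$ with $M_{ij}^c\le\delta^2/8$ have measure at most $\Lambda^{11}\eta$. Summing over $i,j$ gives the first bound.

For the second bound we may assume $\eta>0$. The set $S=\{M^c\le0\}$ has measure at most $\Lambda^{13}\eta\le\sqrt\eta$. For $x\in S\cap C_i$, choose $j\ne i$ with $M_{ij}^c(x)\le0$, and move $x$ by $\delta$ in the direction $c_j-c_i$. The new point has $M_{ij}^c(x')\le-\delta^2/2$. Translate each $C_l\setminus S$ by $c_l-\mu_l$.

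By Lemma~\ref{lem:means}, the new optimal means are $c_l+a_l$ with $\norm{a_l}\le\xi=2\Lambda\sqrt\eta$. If $x\in S$ keeps its label, then \eqref{eq:shift} applied to $x'$ gives
\[
\ip{x,a_i-a_j}\ge\delta^2/2-7\xi\ge\delta^2/4 .
\]
Let $\tilde c=c-\frac{\delta}{2\xi}a$, which is within $\delta$ of the means. By \eqref{eq:shift}, every such $x$ has
\[
M^{\tilde c}(x)\le-\delta^3/(8\xi)+5\delta/2\le-\Lambda^3 .
\]
By Lemma~\ref{lem:tilt} with $b=\Lambda^3$, these points have measure at most $2\eta$. The points that change label have measure at most $\eta$.

\paragraph{Part 3.}
By part 1, it is enough to show that each $\mu_i$ is within $\delta/4$ of some center. Suppose this fails for $\mu_i$. Let $c(x)$ be the center nearest to $x$. For $x\in C_i$, let $e(x)$ be the vector of length $\delta/8$ in the direction $c(x)-\mu_i$. Let $e(x)=0$ for the other points.

Take an optimal clustering of the points $x+e(x)$, and let $\mu'(x)$ be the mean of the cluster containing $x$. Optimality in the two instances gives
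\[
\E\norm{x+e(x)-\mu'(x)}^2\le\E\norm{x+e(x)-c(x)}^2,\qquad \E\norm{x-\mu'(x)}^2\ge F(\mu).
\]
Expanding the squares, $F(c)-F(\mu)\ge2\,\E\ip{e(x),c(x)-\mu'(x)}$.

By Lemma~\ref{lem:means}, $\norm{\mu'(x)-\mu_i}$ is at most $2$ for all $x$. It is at most $\delta/8+\Lambda\sqrt\eta$ when $x\in C_i$ keeps its label. Therefore
\[
F(c)-F(\mu)\ge\frac\delta4\Big(w\big(\tfrac\delta4-\tfrac\delta8-\Lambda\sqrt\eta\big)-2\eta\Big)\ge\frac{w\delta^2}{64},
\]
a contradiction. \qed

\section{From circuits to matrices: proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

The idea is that one product of $b\times b$ matrices can carry out nearly $b^2$ independent multiplications. We use the construction of Ruzsa and Szemer\'edi \cite{RS}.

By Behrend's theorem \cite{Behrend}, $[h]$ has a subset $B$ of size $h^{1-o(1)}$ with no nontrivial three-term progression. Let $\Gamma=[h]\times B$, and fix $h$ so large that $\log(3h)/\log|\Gamma|<1/2+\zeta$. For $\gamma=(x,a)\in\Gamma$ put
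\[
(i_\gamma,j_\gamma,l_\gamma)=(x,\ x+a,\ x+2a).
\]
If $i_\alpha=i_\gamma$, $j_\alpha=j_\beta$ and $l_\beta=l_\gamma$, then $2a_\gamma=a_\alpha+a_\beta$, and so $\alpha=\beta=\gamma$. The same implication holds in $\Gamma^t$, coordinate by coordinate.

Assume that the circuit consists of NAND gates and that every variable feeds a gate. Let $t$ be least with $|\Gamma|^t\ge3N$, and let $b=(3h)^t$. View the $b\times b$ matrices as the $t$-fold tensor power of the $3h\times3h$ matrices. Encode $u\in\F^{\Gamma^t}$ by
\[
E(u)=\sum_\gamma u_\gamma\,e_{i_\gamma}e_{j_\gamma}^\top .
\]
An \emph{operation} is a sum or product of two $b\times b$ matrices, which may be constants.

\begin{enumerate}
\item Every linear map $L$ on $3h\times3h$ matrices is a sum of at most $(3h)^4$ maps of the form $W\mapsto AWA'$. So applying $L$ to one tensor factor takes $O(1)$ operations, and applying $L^{\otimes t}$ takes $O(t)$.

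\item The entrywise product of two encoded vectors takes $O(t)$ operations. Use item 1 to turn $E(v)$ into $\sum_\gamma v_\gamma e_{j_\gamma}e_{l_\gamma}^\top$, and multiply by $E(u)$ on the left. By the implication above, entry $(i_\gamma,l_\gamma)$ of the product is $u_\gamma v_\gamma$. Use item 1 again to move these entries to the positions $(i_\gamma,j_\gamma)$ and to erase the others.

\item Any fixed permutation of the entries of $u$ takes $O(t^2)$ operations. By the rearrangeability of Bene\v{s} networks \cite{Benes}, a permutation of $\Gamma^t$ is a product of $2t-1$ permutations that each change only one coordinate, and these can be found in polynomial time. Identify $\Gamma$ with a cyclic group. Each factor then acts as a sum of $|\Gamma|$ terms, each a cyclic shift of one coordinate followed by an entrywise product with a constant vector.
\end{enumerate}

Give each gate three positions in $\Gamma^t$, for its inputs and its output. A vector $u$ is the transcript of an accepting computation exactly when the following hold:
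\begin{itemize}
\item it is fixed by a permutation whose cycles are the sets of positions that carry the same wire;
\item at each output position, it equals one plus the product of the two input entries;
\item it is $1$ at the final output and $0$ at unused positions.
\end{itemize}
These conditions use $O(1)$ permutations and entrywise products. Also, a matrix has the form $E(u)$ exactly when it is fixed by a projection of the kind in item 1. So there is a straight-line program with $O(t^2)$ operations whose outputs vanish exactly when its input encodes an accepting transcript.

Let $Z$ be a vertical stack of $b\times b$ blocks: one for the input, one for each constant, one for each result of an operation, and one for the transpose of each of these. Then $m=O(t^2b)=O(N^{1/2+\zeta})$. The intended contents are described by equations between blocks of the forms
\[
W_1=W_2^\top,\qquad W_1=W_2+W_3,\qquad W_1=W_2W_3,\qquad W_1=\text{constant}.
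\]
Their solutions are in bijection with the satisfying assignments.

As in Freivalds' test \cite{Freivalds}, the predicate $\Acc$ checks every equation after multiplying it by $s^\top$ on the left and $s'$ on the right. All the resulting terms can be computed from $s,s',Zs,Zs'$. For a product we use $s^\top W_2W_3s'=\ip{W_2^\top s,W_3s'}$, reading the first vector from the block that should hold $W_2^\top$.

A solution passes for all $s,s'$. If $Z$ is not a solution, then either a transposition equation fails, or all of those hold and another equation fails. In both cases some check evaluates a nonzero bilinear form, which is nonzero on at least a quarter of the pairs. \qed

\section{Tables on matrices of low rank}\label{app:inverse}

For a $\rho$-dimensional subspace $U\subseteq\F^{2\rho}$, let $\Omega_U$ consist of the pairs $(R,S)$ in which the rows of $R$ lie in $U$ and the rows of $S$ lie in $U^\perp$. We use three observations.
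\begin{itemize}
\item The group element $A$ maps $\Omega_U$ onto $\Omega_{UA}$. If $U_0$ is spanned by the first $\rho$ coordinates, then the cosets of $\Omega_{U_0}$ are the sets on which $Q$ is constant.
\item If $U$ and $U'$ are complementary, then $\Omega=\Omega_U\oplus\Omega_{U'}$.
\item There is a family $\mathcal U$ of $2^\rho+1$ pairwise complementary subspaces, namely the lines through the origin in $\F_{2^\rho}^2$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:mixing}}

We may assume $\E h=0$. Let $h_U$ be the average of $h$ over the cosets of $\Omega_U$. For $U\in\mathcal U$, these are the projections of $h$ onto pairwise orthogonal subspaces, by the second observation. They all have the same norm as $h_{U_0}=\E_Ph$, by invariance. So $(2^\rho+1)\norm{h_{U_0}}^2\le\norm{h}^2$. \qed

\subsection{Proof of Lemma~\ref{lem:inverse}}

We use a standard consequence of the Balog--Szemer\'edi--Gowers and Freiman--Ruzsa theorems. See \cite{Sam}, or \cite{GGMT} for polynomial bounds.

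\begin{fact}\label{fact}
For every $\theta>0$ there is $c>0$ such that the following holds for all $a,a'$. Let $\mathcal Q\subseteq\F^a$ and $\xi:\mathcal Q\to\F^{a'}$. Suppose that at least $\theta2^{3a}$ quadruples in $\mathcal Q^4$ have $\sum_iQ_i=0$ and $\sum_i\xi(Q_i)=0$. Then $\xi$ agrees with an affine map on at least $c2^a$ points of $\mathcal Q$.
\end{fact}

Let $\mathcal S=\{(Q,\xi):|\hat g_Q(\xi)|\ge\theta\}$. Let $\mathcal Q$ be the set of $Q$ that occur in $\mathcal S$, and for each of them choose a frequency $\xi(Q)$ with $(Q,\xi(Q))\in\mathcal S$. The positive constants $c_1,c_2,c_3,K$ below depend only on $\theta$.

\paragraph{Step 1: the frequencies agree with an affine map.}
Define $\psi(P,Q)=\mathrm{sign}(\hat g_Q(\xi(Q)))\,(-1)^{\xi(Q)\cdot P}$ for $Q\in\mathcal Q$, and $\psi=0$ elsewhere. Then $\ip{g,\psi}\ge\theta^2$.

For each $U\in\mathcal U$, transport $\psi$ by a group element that takes $U_0$ to $U$. All these functions have inner product at least $\theta^2$ with $g$, so their average has squared norm at least $\theta^4$. Hence two of them have inner product at least $\theta^4-2^{-\rho}\ge\theta^4/2$. Transporting back, we obtain a complement $U'$ of $U_0$ and a function $\psi'$ with $\ip{\psi,\psi'}\ge\theta^4/2$. On each coset of $\Omega_{U'}$, the function $\psi'$ is zero or plus or minus a character.

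Write the elements of $\Omega$ as $P+\iota(Q)$, where $P\in\Omega_{U_0}$ and $\iota(Q)$ is the unique element of $\Omega_{U'}$ in the coset indexed by $Q$. The map $\iota$ is linear. In these coordinates $\psi=a(Q)(-1)^{\xi(Q)\cdot P}$ with $|a|=\one_{\mathcal Q}$.

For fixed $P$, consider the largest absolute Fourier coefficient of $\psi$ as a function of $Q$. The correlation with $\psi'$ shows that it is at least $\theta^4/2$ on average over $P$. Bounding its fourth power by the sum of all the fourth powers gives
\[
(\theta^4/2)^4\le\E_P\mathop{\E}_{Q_1+\dots+Q_4=0}\ \prod_{i=1}^4a(Q_i)(-1)^{\xi(Q_i)\cdot P}
\le\Pr_{Q_1+\dots+Q_4=0}\Big(\text{all }Q_i\in\mathcal Q,\ \sum_i\xi(Q_i)=0\Big).
\]
By Fact~\ref{fact}, there is an affine map $L$ such that $(Q,L(Q))\in\mathcal S$ for a $c_1$ fraction of all $Q$.

\paragraph{Step 2: the affine map is nearly invariant.}
Regard a pair $(Q,\xi)$ as two matrices with $\rho$ columns,
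\[
Y_1=\begin{pmatrix}S_1\\ \xi_1\end{pmatrix},\qquad Y_2=\begin{pmatrix}R_2\\ \xi_2\end{pmatrix}.
\]
The group $\mathcal G=GL_\rho(\F)\times GL_\rho(\F)$ acts by $(Y_1,Y_2)\mapsto(Y_1A_1,Y_2A_2)$. This action preserves $\mathcal S$, because $g$ is invariant under $\mathrm{diag}(A_1^{-\top},A_2)$.

Let $q$ be the number of values of $Q$. By Parseval's identity, $|\mathcal S|\le q/\theta^2$. The graph $\mathcal L$ of $L$, and each of its images under $\mathcal G$, meets $\mathcal S$ in at least $c_1q$ points. Cauchy--Schwarz gives $\E_A|\mathcal L\cap\mathcal LA|\ge c_1^2\theta^2q$. So with $c_2=c_1^2\theta^2/2$, at least a $c_2$ fraction of $A\in\mathcal G$ have $|\mathcal L\cap\mathcal LA|\ge c_2q$.

Let $\mathcal L_0$ be the graph of the linear part of $L$. On linear subspaces use the metric
\[
\Delta(W,W')=\dim W+\dim W'-2\dim(W\cap W').
\]
The set of $A$ with $\Delta(\mathcal L_0,\mathcal L_0A)\le2\log_2(1/c_2)$ is symmetric, contains the identity, and has measure at least $c_2$. Its products of length at most $3/c_2$ therefore form a subgroup of index at most $1/c_2$. For large $\rho$ this subgroup is all of $\mathcal G$, since $GL_\rho(\F)$ is simple and has order greater than $\lceil1/c_2\rceil!$. By the triangle inequality, $\Delta(\mathcal L_0,\mathcal L_0A)\le K$ for every $A\in\mathcal G$.

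\paragraph{Step 3: it is close to an invariant map.}
Let $f(W)=\E_A\Delta(W,\mathcal L_0A)$. Counting dimensions gives
\[
f(W\cap W')+f(W+W')\le f(W)+f(W').
\]
So the minimizers of $f$ are closed under intersection. The smallest minimizer $W$ is unique, and hence $\mathcal G$-invariant. It satisfies $\Delta(W,\mathcal L_0)=f(W)\le f(\mathcal L_0)\le K$.

For $i\ne j$ the matrix $I+e_ie_j^\top$ is invertible. So $W$ is closed under the maps $(Y_1,Y_2)\mapsto(Y_1e_ie_j^\top,0)$ and $(Y_1,Y_2)\mapsto(0,Y_2e_ie_j^\top)$. By composing them, the same holds for $i=j$. Therefore there are subspaces $W_1,W_2$ such that $W$ consists of the pairs in which all columns of $Y_1$ lie in $W_1$ and all columns of $Y_2$ lie in $W_2$.

It follows that the kernel and cokernel of the projection of $W$ to the $Q$ coordinates have dimensions divisible by $\rho$. Both dimensions are at most $K$, because $\mathcal L_0$ is a graph. For $\rho>K$ they vanish. Thus $W$ is the graph of a map $Q\mapsto(ZS_1,Z'R_2)$.

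The difference between $L$ and this map takes at most $2^K$ values. So for some fixed matrices $\alpha,\alpha'$, a $c_3$ fraction of all $Q$ satisfy
\begin{equation}\label{eq:large}
|\hat g_Q(ZS_1+\alpha,\ Z'R_2+\alpha')|\ge\theta .
\end{equation}

\paragraph{Step 4: the invariant map comes from one matrix.}
For every $\rho\times\rho$ matrix $Y$, the table $g$ is unchanged when $(R_1,S_2)$ is replaced by $(R_1+R_2Y,\,S_2+S_1Y^\top)$. Hence $\hat g_Q(\xi)\ne0$ implies $R_2^\top\xi_1=\xi_2^\top S_1$. By \eqref{eq:large}, with probability at least $c_3$,
\[
R_2^\top\big((Z+Z'^\top)S_1+\alpha\big)=\alpha'^\top S_1 .
\]
A nonzero matrix, multiplied by a uniform matrix with $\rho$ columns, takes any given value with probability at most $2^{-\rho}$. Apply this to $R_2$, with $S_1$ fixed. It follows that, with probability at least $c_3-2^{-\rho}>2^{-\rho}$ over $S_1$, both $(Z+Z'^\top)S_1=\alpha$ and $\alpha'^\top S_1=0$. Applying it to $S_1$ now gives $Z'=Z^\top$ and $\alpha'=0$, and then $\alpha=0$.

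So \eqref{eq:large} says that $|\E_P\,g\chi_Z|\ge\theta$ for a $c_3$ fraction of $Q$. The product $g\chi_Z$ is a table of norm at most one. By Lemma~\ref{lem:mixing} and Chebyshev's inequality, $\E_P\,g\chi_Z$ is within $\theta/2$ of $\ip{g,\chi_Z}$ for all but a $4\cdot2^{-\rho}/\theta^2<c_3$ fraction of $Q$. Hence $|\ip{g,\chi_Z}|\ge\theta/2$. \qed

\end{document}
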